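# Location-Scale Regression for Left Truncated Data When Every Response May Be an Outlier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A unit from the model $Y=m(X)+\sigma(X)\epsilon$ is recorded only if $Y\ge T$, where $X$, $\epsilon$ and $T$ are independent. The functions $m,\sigma$ and all three distributions are unknown. We ask how many corrupted responses can be tolerated. Under continuity and support conditions, the recorded covariates and truncation times alone determine the conditional distribution of $Y$ if and only if the model does not have proportional hazards.

We also show that $m$ and $\sigma$ depend in a Lipschitz way on the conditional distribution function of the recorded truncation times, in two settings with a regular, positive truncation density. In the first, $Y$ has a finite lower endpoint that moves with $X$ and lies above that of $T$, the conditional distribution functions have no common crossing point, and $m,\sigma$ are trimmed L-functionals. In the second, the error has a smooth positive density and finite variance, hazards are not proportional, and $m,\sigma$ are normalized at a reference point.

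For Hölder smoothness $s$ and $d$ covariates, a minimum distance estimator then has uniform error of order $(\log n/n)^{s/(2s+d)}+(k/n)^{s/(s+d)}$ when all $n$ responses and any $k$ pairs $(X_i,T_i)$ are arbitrary. In the first setting this rate is minimax optimal, even if the other $n-k$ responses are correct.

*Keywords:* identifiability; location-scale regression; minimax rate; outliers; proportional hazards; random left truncation.

## 1. Introduction

Lifetimes are often studied by recruiting units whose lifetime is in progress. A covariate $X$ and the time $T$ already elapsed are noted at entry. The lifetime $Y$ arrives later, and it may be miscoded, censored or lost. Only units with $Y\ge T$ are recruited, so the sample is left truncated. A flexible description of the covariate effect is

$$Y=m(X)+\sigma(X)\epsilon,\tag{1}$$

with $\epsilon$ independent of $X$.

Van Keilegom and Akritas (1999) estimated $m$ and $\sigma$ from censored data by conditional L-functionals. Aliouche, Sadki, and Benseradj (2026) developed this approach for left truncation by a variable $T$ independent of $(X,Y)$. With one covariate and two derivatives, they obtained the uniform rate $(\log n/n)^{2/5}$ and asymptotic normality. One of their main practical arguments is resistance to outliers, which they illustrate by inflating a few responses. Their theory concerns uncontaminated samples, as does that of Wang and Liang (2012) for M-estimators. This leaves open how much protection is possible.

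For complete data, corrupting a fixed fraction of the responses creates an ambiguity that no sample size removes (Huber 1964; Chen, Gao, and Ren 2018). Model (1) does not prevent this, since a contaminated error law is another error law. Diakonikolas, Gao, Kane, Pensia, and Xie (2026) recover consistency in linear regression by using very large covariate values, a device unavailable for nonparametric regression on a bounded set.

Truncation changes the answer. The selection $Y\ge T$ makes $X$ and $T$ dependent in the sample, and later damage to the responses leaves this dependence intact. We show that it can carry the whole model.

1. Under continuity and support conditions, the observed law of $(X,T)$ determines the conditional law of $Y$ exactly when hazards are not proportional. When they are, any positive fraction of corrupted responses destroys identification (Theorem 1).
2. The inversion is Lipschitz for errors bounded below, under a separation condition (Theorem 2). It is also Lipschitz for covariate effects at every model with non-proportional hazards in a class with smooth errors on the whole line (Theorem 3).
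3. In both settings, the usual nonparametric rate survives the corruption of every response (Theorem 4). In the first, we also determine the minimax cost of corrupting whole records (Theorem 5).

Since the responses are never used, these results also cover arbitrary measurement error in $Y$, nonignorable missingness of $Y$, and dependent censoring after entry. For comparison, Sujica and Van Keilegom (2018) treat dependent censoring in (1), without truncation, through a known copula.

It is known that truncation times are informative. Current duration methods estimate regression effects without follow-up by assuming stationary incidence, which fixes the truncation law (Keiding, Fine, Hansen, and Slama 2011; see also Chan 2013). With an unknown truncation law, Huang and Qin (2013) and Wu, Kim, Qin, Saran, and Li (2018) use a pairwise likelihood of the truncation times to improve estimation in additive hazards and Cox models with parametric covariate effects. Chen, Lu, Zhou, and Zhou (2018) identify (1) under truncation at a fixed threshold, and Zhang, Zhang, Huang, Schölkopf, and Glymour (2016) study a related functional equation for additive noise under unknown selection. Both rely on the responses. To our knowledge, neither identification nor optimal rates were known without responses when the regression functions, error law and truncation law are all nonparametric.

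Section 2 defines the model and the estimator. Section 3 states the assumptions and results, Section 4 contains the proofs, and Section 5 discusses limitations.

## 2. Model and estimators

Let $X$ have density $v$ on $\Omega=[0,1]^d$. Let $\epsilon$ and $T$ have distribution functions (df's) $F_\epsilon$ and $G$, with $G$ continuous. The three variables are independent, and $Y$ is given by (1). We call $\theta=(m,\sigma,F_\epsilon,G,v)$ a *model*. Quantities belonging to a second model carry a tilde.

Write $F$ for the df of $Y$, and $a_W,b_W$ for the endpoints of the support of a df $W$. The conditional df, survival function and cumulative hazard are

$$F(t|x)=F_\epsilon\Big(\frac{t-m(x)}{\sigma(x)}\Big),\qquad S(t|x)=1-F(t|x),\qquad \Lambda(t|x)=-\log S(t|x).$$

The model has *proportional hazards* if $\Lambda(t|x)=\beta(x)\Lambda(t|0)$ for all $t,x$ and some positive function $\beta$. This includes the case of no covariate effect.

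The clean sample $(X_i,T_i,Y_i)_{i\le n}$ is iid from $\mathbf P=\mathbb P(\cdot\,|Y\ge T)$. Its truncation times have conditional df

$$H(t|x)=\mathbf P(T\le t|X=x)=\frac1{\alpha(x)}\int_{-\infty}^tS(u|x)\,dG(u),\qquad \alpha(x)=\int S(u|x)\,dG(u).\tag{2}$$

A *$k$-corrupted sample* is obtained by replacing all responses, and at most $k$ of the pairs $(X_i,T_i)$, by arbitrary values. The replacements may depend on the whole clean sample.

The functions $m,\sigma$ need a normalization, and we use two. The first is that of Aliouche *et al.* (2026):

$$m(x)=\int_0^1F^{-1}(u|x)J(u)\,du,\qquad \sigma^2(x)=\int_0^1F^{-1}(u|x)^2J(u)\,du-m^2(x).\tag{3}$$

Here $J$ is a probability density of bounded variation that vanishes on $(u_0,1]$ for some $u_0<1$. The score in their simulations is of this kind. The second normalization is

$$m(0)=0,\qquad\sigma(0)=1.\tag{4}$$

Under (4), the map $y\mapsto m(x)+\sigma(x)y$ sends each quantile at the reference point $0$ to the same quantile at $x$.

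Let $\mathcal Q_n$ be the dyadic subcubes of $\Omega$ of volume at least $1/n$, and let $N_Q=\#\{i:X_i\in Q\}$. For a candidate model $\vartheta$, with function $H_\vartheta$ given by (2), put

$$W(\vartheta)=\max_{Q\in\mathcal Q_n}\Big[\sup_t\Big|\sum_{i:X_i\in Q}\big\{\mathbb 1(T_i\le t)-H_\vartheta(t|X_i)\big\}\Big|-\sqrt{2N_Q\log n}\Big].\tag{5}$$

Given a class $\mathcal M$ of models, compute $W$ from the available, possibly corrupted, data. Choose any $\hat\theta\in\mathcal M$ with $W(\hat\theta)\le\inf_{\mathcal M}W+1$. Our estimators are its components $\hat m,\hat\sigma$. They use neither the responses nor the value of $k$. The construction combines minimum distance estimation (Donoho and Liu 1988) with a multiresolution criterion of the kind used by Davies and Kovac (2001).

**Remark 1.** Trimming alone does not protect an estimator weighted by $1/G_n(Y_i)$, where $G_n$ is the estimator of Lynden-Bell (1971). Suppose $a_G<a_F$, so that the number $M$ of truncation times below $a_F$ is of order $n$. Move the response attached to $T_{(2)}$ into $(T_{(2)},T_{(3)})$. At this outlier, $G_n$ equals

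$$G_n(T_{(M)})\prod_{j=3}^M\frac{j-2}{j-1}=\frac{G_n(T_{(M)})}{M-1}.$$

Provided $G_n(T_{(M)})>0$, its weight is at least $M-1$ times any other. It therefore dominates a kernel window containing $o(n)$ points.

## 3. Assumptions and main results

Fix $s>0$ and $L>1$. Let $\mathcal H(s,L)$ be the Hölder ball: derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

For identification we assume the following.

**(A1)** $v>0$, the functions $m$ and $\sigma$ are continuous, and $\sigma>0$. The df $F_\epsilon$ is continuous, and its support is not a half-line $(-\infty,z_0]$.

**(A2)** $-\infty\le a_G\le a_F$, and $G$ is strictly increasing on $(a_G,b_F)$.

Fix $\tau>0$. The class $\mathcal M_1$ consists of the models normalized by (3) that satisfy (A1) and the following conditions.

**(B1)** $Y\ge1/L$, and every $F(\cdot|x)$ is $L$-Lipschitz.

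**(B2)** $G(0)=0$. On $[0,\tau]$, $G$ has a density $g$ with $1/L\le g\le L$ and total variation at most $L$.

**(B3)** Put $F_-(t)=\min_xF(t|x)$ and $F_+(t)=\max_xF(t|x)$. Then $F_-(\tau)\ge u_0+1/L$, and
$$F_+(t)-F_-(t)\ge1/L\quad\text{whenever}\quad0<F_-(t)\le u_0+1/L.$$

Fix positive continuous functions $\psi_0\le\psi_1$ on $\mathbb R$ with $\int(1+t^2)\psi_1(t)\,dt<\infty$. The class $\mathcal M_2$ consists of the models normalized by (4) that satisfy the following conditions.

**(C1)** $v>0$, $m,\sigma\in\mathcal H(s,L)$ and $\sigma\ge1/L$.

**(C2)** $\epsilon$ and $T$ have densities $f$ and $g$ on $\mathbb R$. Both belong to $\mathcal H(2,L)$ and lie between $\psi_0$ and $\psi_1$.

For rates of convergence we add one assumption.

**(S)** $v\ge1/L$, and $F(t|\cdot)\in\mathcal H(s,L)$ for every $t$.

Write $\mathcal M_i^s$ for the models of $\mathcal M_i$ that satisfy (S).

**Remark 2.**

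1. The inequality $a_G\le a_F$ is the usual identifiability condition of Woodroofe (1985). Assumptions (A1) and (A2) require neither $\epsilon$ nor $T$ to have a density.
2. The class $\mathcal M_1$ uses the support condition $0=a_G<a_F$ of Aliouche *et al.* (2026). Suppose that the error is bounded below and its support is an interval. By compactness, (B3) holds for large $\tau$ and $L$ if no quantile curve $x\mapsto F^{-1}(u|x)$, $0\le u\le u_0$, is constant. Here level $0$ means the lower endpoint. This covers constant $\sigma$ with nonconstant $m$, and every case in which $1,m,\sigma$ are linearly independent.
3. The class $\mathcal M_2$ accommodates normal and logistic errors. It is natural when $Y$ and $T$ are logarithms of durations.
4. The smoothness in (S) holds, for large $L$, if $m,\sigma$ are $s$-Hölder and $(1+|z|)^jF_\epsilon^{(j)}(z)$ is bounded for $j\le\lceil s\rceil$.

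### 3.1. Identification without responses

**Theorem 1.** *Let $\theta$ satisfy (A1) and (A2).*

*(a) Suppose that $\theta$ does not have proportional hazards. If $\tilde\theta$ satisfies (A1) and (A2) and $\tilde H=H$, then $\tilde F(t|x)=F(t|x)$ for all $t$ and $x$.*

*(b) Suppose that $\theta$ has proportional hazards, and let $0<\pi<1$. There is a model $\tilde\theta$ satisfying (A1) and (A2), with the same observed law of $(X,T)$, such that*
$$\sup_{t,x}|\tilde F(t|x)-F(t|x)|\ge\pi/e.$$
*A clean sample from $\tilde\theta$ can be produced from a clean sample from $\theta$ by replacing each response independently with probability $\pi$.*

**Remark 3.** The proof of (b) shows that proportional hazards with a nonconstant $\beta$ force $F_\epsilon$ to be min-stable. Under (A1), the exceptional models are therefore those with no covariate effect, those with Weibull errors and a constant lower endpoint, and those with minimum-Gumbel errors and constant $\sigma$.

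The support restriction in (A1) cannot simply be deleted. Let $b$ be continuous and nonconstant, let $c>\max b$, and put $S(t|x)=(b(x)-t)/(c-t)$ for $t<b(x)$. This is a location-scale model without proportional hazards. Changing $c$ multiplies $S$ by a function of $t$ alone, which $G$ absorbs.

### 3.2. Lipschitz stability

Put
$$\Delta(\theta,\tilde\theta)=\|m-\tilde m\|_\infty+\|\sigma-\tilde\sigma\|_\infty,\qquad\delta(\theta,\tilde\theta)=\sup_{t,x}|H(t|x)-\tilde H(t|x)|.$$

**Theorem 2.** *There is a constant $C$, depending only on $L$, $\tau$, $u_0$ and $J$, such that $\Delta(\theta,\tilde\theta)\le C\,\delta(\theta,\tilde\theta)$ for all $\theta,\tilde\theta\in\mathcal M_1$.*

**Theorem 3.** *If $\theta\in\mathcal M_2$ does not have proportional hazards, there is a constant $C_\theta$ such that $\Delta(\theta,\tilde\theta)\le C_\theta\,\delta(\theta,\tilde\theta)$ for all $\tilde\theta\in\mathcal M_2$.*

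In (2), the survival function of $Y$ enters through the *density* of the recorded truncation times. Both bounds nevertheless involve only their df. This is why no rate is lost.

### 3.3. Strong uniform consistency and optimality

For $0\le k\le n$, let
$$r_{n,k}=\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}+\Big(\frac kn\Big)^{s/(s+d)}.$$

**Theorem 4.** *Let $\mathcal M$ be $\mathcal M_1^s$ or $\mathcal M_2^s$, and let $\theta\in\mathcal M$. In the second case, suppose that $\theta$ does not have proportional hazards. For all large $n$, with probability at least $1-5n^{-2}$,*
$$\|\hat m-m\|_\infty+\|\hat\sigma-\sigma\|_\infty\le C\,r_{n,k}$$
*simultaneously for every $k$ and every $k$-corrupted sample. The statement is uniform over $\theta\in\mathcal M_1^s$. For $\mathcal M_2^s$, the constant $C$ depends on $\theta$.*

By the Borel–Cantelli lemma, the bound holds almost surely for all large $n$. For $s=2$ and $d=1$ it gives $(\log n/n)^{2/5}$, the rate of Aliouche *et al.* (2026), even if every response and $n^{2/5}$ whole records are corrupted.

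**Theorem 5.** *If $L$ is large enough, there is $c>0$ such that, for all large $n$, all $0\le k\le n$ and every estimator $\check m$,*
$$\sup\mathbf P\big(\|\check m-m\|_\infty\ge c\,r_{n,k}\big)\ge c.$$
*The supremum is over $\theta\in\mathcal M_1^s$ and over possibly randomized rules that alter at most $k$ triples, leaving all other responses intact. The same holds for $\sigma$.*

Thus the minimax rate over $\mathcal M_1^s$ does not depend on how many further responses are corrupted. The first term of $r_{n,k}$ is the classical rate of Stone (1982). For $s=1$, the second appears in the work of Zhao and Wan (2024) on complete data.

### 3.4. Protecting an existing estimator

When the responses are sound, one would like to use them. The triangle inequality and Theorem 4 give the following.

**Corollary 1.** *Assume the conditions of Theorem 4, and let $\|\cdot\|$ be the supremum norm on a fixed subset of $\Omega$. Let $\check m$ be an estimator with $\|\check m-m\|=o_{\mathbf P}(\omega_n)$ on clean samples, where $\omega_n/r_{n,0}\to\infty$. Set $m^\sharp=\check m$ if $\|\check m-\hat m\|\le\omega_n$, and $m^\sharp=\hat m$ otherwise.*

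*On clean samples, $m^\sharp=\check m$ with probability tending to one. On the event of Theorem 4, $\|m^\sharp-m\|\le\omega_n+Cr_{n,k}$ for every $k$-corrupted sample. The same holds for $\sigma$.*

In particular, $m^\sharp$ keeps every limit distribution that $\check m$ has on clean data.

## 4. Proofs

Constants $c,C$ may change from line to line. Write $\rho_x(z)=m(x)+\sigma(x)z$ and $\Lambda_\epsilon=-\log(1-F_\epsilon)$. Products of affine maps denote compositions. Test functions are smooth and compactly supported.

### 4.1. Identification

**Lemma 1.** *Let $D$ be a Schwartz distribution on an open interval. Let $0<\eta_j\to0$, and let $\xi_j\to\xi$ be affine functions. On every relatively compact subinterval,*
$$\eta_j^{-1}\{D\circ(\mathrm{id}+\eta_j\xi_j)-D\}\to\xi D'$$
*in the sense of distributions.*

*Proof.* Move the change of variable onto a test function $\phi$. The resulting difference quotients converge to $-(\xi\phi)'$ with all their derivatives. □

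**Proof of Theorem 1(a).** Let $b(x)$ be the upper endpoint of $F(\cdot|x)$. By (A2), the support of $H(\cdot|x)$ is the closure of $(a_G,b(x))$. Hence the two models share $a_G$ and $b(x)$. On this interval, (2) gives
$$\frac{d\tilde G}{dG}(t)=\frac{\tilde\alpha(x)}{\alpha(x)}\exp\{\tilde\Lambda(t|x)-\Lambda(t|x)\}.$$
So the continuous functions $\tilde\Lambda(\cdot|x)-\Lambda(\cdot|x)$, for two values of $x$, differ by a constant on their common interval. Both tend to zero as $t\downarrow a_G$, and both vanish to the left of $a_G$. There is therefore a single continuous function $B$, with $B(-\infty)=0$, such that

$$\tilde\Lambda(t|x)-\Lambda(t|x)=B(t),\qquad t<b(x),\ x\in\Omega.\tag{6}$$

Suppose that $B\not\equiv0$. Since hazards are not proportional, $x\mapsto\rho_x$ is not constant. Put $\kappa_x=\tilde\rho_x^{-1}\rho_x$.

*Step 1: $\kappa_x$ is not constant.* Suppose that $\kappa_x\equiv\kappa$. For $z<b_{F_\epsilon}$, put $D(z)=\tilde\Lambda_\epsilon(\kappa z)-\Lambda_\epsilon(z)$. This function is continuous, tends to zero at $-\infty$, and equals $B(\rho_xz)$ for every $x$.

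Choose $\rho=\rho_y^{-1}\rho_x\ne\mathrm{id}$. Then $D(\rho z)=D(z)$ whenever both sides are defined. Unless $z$ is fixed by $\rho$, its iterates under one of $\rho,\rho^{-1}$ decrease, either to $-\infty$ or to the fixed point $z_0$ of $\rho$. In the first case $D(z)=0$, and in the second $D(z)=D(z_0)$. Points to the left of $z_0$ fall under the first case, so continuity gives $D(z_0)=0$ whenever $z_0<b_{F_\epsilon}$. Hence $D\equiv0$ and $B\equiv0$, a contradiction.

*Step 2: a relation between hazard measures.* Let $\mu_x=d\Lambda(\cdot|x)$ and $\tilde\mu_x=d\tilde\Lambda(\cdot|x)$. The set of pairs $(\rho_x,\tilde\rho_x)$ is connected and has more than one point, so it has no isolated point. Given $x$, choose $x_j$ whose pairs differ from that of $x$ and converge to it. Write

$$\rho_x\rho_{x_j}^{-1}=\mathrm{id}+\eta_j\xi_j,\qquad\tilde\rho_x\tilde\rho_{x_j}^{-1}=\mathrm{id}+\eta_j\tilde\xi_j,\tag{7}$$

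where $0<\eta_j\to0$ and the four coefficients of $(\xi_j,\tilde\xi_j)$ form a unit vector. Along a subsequence, $(\xi_j,\tilde\xi_j)\to(\xi,\tilde\xi)\ne(0,0)$. By (6), on compact subsets of $(-\infty,b(x))$ and for large $j$,
$$\Lambda(t+\eta_j\xi_j(t)|x)-\Lambda(t|x)=\tilde\Lambda(t+\eta_j\tilde\xi_j(t)|x)-\tilde\Lambda(t|x).$$
Lemma 1 yields

$$\xi\,\mu_x=\tilde\xi\,\tilde\mu_x.\tag{8}$$

Both measures are nonzero and atomless. Hence neither $\xi$ nor $\tilde\xi$ vanishes identically, and $F(\cdot|x)$ and $\tilde F(\cdot|x)$ have the same support.

*Step 3: the support.* Let $\Sigma$ be the support of $F_\epsilon$. By Step 2, every $\kappa_0^{-1}\kappa_x$ maps $\Sigma$ onto itself. If $z\in\partial\Sigma$, then $x\mapsto\kappa_0^{-1}\kappa_xz$ is continuous with values in $\partial\Sigma$. This set contains no interval, so the map is constantly $z$.

An affine map other than the identity has at most one fixed point. By Step 1, $\Sigma$ therefore has at most one boundary point. By (A1), $\Sigma=\mathbb R$ or $\Sigma=[z_0,\infty)$.

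*Step 4: conclusion.* Now $b(x)=\infty$. The signed measure $\nu=dB$ is nonzero, and (6) and (8) give
$$\nu=(\xi/\tilde\xi-1)\,\mu_x.$$
We claim that $\xi/\tilde\xi$ is constant.

If $\Sigma=\mathbb R$, then (8) shows that this ratio never changes sign. A ratio of two non-proportional affine functions does change sign, so the claim follows.

If $\Sigma=[z_0,\infty)$, then, since $\xi\ne\tilde\xi$, the measures $\mu_x$ and $\tilde\mu_x$ have the same support as $\nu$. Their lower endpoint $t_0$ does not depend on $x$. The maps in (7) thus fix $t_0$, so $\xi(t_0)=\tilde\xi(t_0)=0$, and the claim follows again.

Every $\mu_x$ is therefore a multiple of $\nu$. The hazards are proportional, a contradiction. □

**Proof of Theorem 1(b).** Write $\Lambda_0=\Lambda(\cdot|0)$. The function $\beta$ is continuous. Put $c=\pi\min\beta$, and define
$$\tilde\Lambda(t|x)=(\beta(x)-c)\Lambda_0(t),\qquad d\tilde G\propto e^{-c\Lambda_0}dG,\qquad\tilde v=v.$$

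This is a location-scale model, as is clear when $\beta$ is constant. Otherwise, consider the numbers $u>0$ for which $u\Lambda_0=\Lambda_0\circ\gamma_u$ with an increasing affine map $\gamma_u$. They form a multiplicative group containing the nondegenerate interval $\beta(\Omega)$, so they exhaust $(0,\infty)$. By the convergence of types theorem, $\gamma_u$ is continuous in $u$. Hence $\tilde\theta$ satisfies (A1) and (A2).

Since $\tilde v\,\tilde S\,d\tilde G\propto v\,S\,dG$, the observed law of $(X,T)$ is unchanged. Given $(X,T)=(x,t)$, the observed response under $\theta$ has law
$$\beta(x)e^{-\beta(x)\{\Lambda_0(y)-\Lambda_0(t)\}}\,d\Lambda_0(y),\qquad y>t.$$
The corresponding law under $\tilde\theta$ has density at least $1-c/\beta(x)\ge1-\pi$ with respect to this one. It is therefore a mixture that keeps the original law with weight $1-\pi$.

Finally, take $x$ minimizing $\beta$ and $t$ with $\Lambda(t|x)=1$. Then $\tilde S(t|x)-S(t|x)=e^{-1}(e^\pi-1)\ge\pi/e$. □

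### 4.2. Stability for errors bounded below

For an integrable function $\phi$ on $[0,t]$, put $\|\phi\|_t=\sup_{0\le y\le t}|\int_0^y\phi|$. Integration by parts gives

$$\|\chi\phi\|_t\le\big(\sup_{[0,t]}|\chi|+\operatorname{Var}_{[0,t]}\chi\big)\|\phi\|_t,\tag{9}$$

where $\operatorname{Var}$ denotes total variation.

**Lemma 2.** *Let $K,\tilde K$ be $L$-Lipschitz df's vanishing at $0$. Then:*

*(i) $|K(t)-\tilde K(t)|^2\le8L\|K-\tilde K\|_t$;*

*(ii) $\|K^{-1}-\tilde K^{-1}\|_u\le\|K-\tilde K\|_t$ whenever $u\le K(t)\wedge\tilde K(t)$.*

*Proof.* Put $a=|K(t)-\tilde K(t)|$. The integral of $K-\tilde K$ over $[t-a/(2L),t]\subset[0,t]$ has modulus at least $a^2/(4L)$, which gives (i). For $u'\le K(t)$,
$$\int_0^{u'}K^{-1}=\max_{0\le y\le t}\Big\{u'y-\int_0^yK\Big\}.$$
Comparing this with the same formula for $\tilde K$ gives (ii). □

**Proof of Theorem 2.** The argument alternates between recovering $G$ and recovering the error law. The passage from one covariate value to another is the tail transfer of Van Keilegom and Akritas (1999).

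Write $\delta=\delta(\theta,\tilde\theta)$, $F_x=F(\cdot|x)$ and $S_x=S(\cdot|x)$. Since $m$ and $\sigma$ take values in $[0,\tau]$, we may assume that $\delta$ is smaller than any fixed positive constant.

Put $w=g/G(1/L)$. We have $H(1/L|x)\ge L^{-2}$ and
$$\frac{H(t|x)}{H(1/L|x)}=\int_0^tS_xw,\qquad 0\le t\le\tau.$$
Therefore

$$\|S_xw-\tilde S_x\tilde w\|_\tau\le C\delta.\tag{10}$$

Apply (9) to the identity $S_xw-\tilde S_x\tilde w=S_x(w-\tilde w)+(S_x-\tilde S_x)\tilde w$. For $t\le\tau$ and every $x$, this gives

$$\|F_x-\tilde F_x\|_t\le C(\delta+\|w-\tilde w\|_t),\tag{11}$$

$$S_x(t)\,\|w-\tilde w\|_t\le C(\delta+\|F_x-\tilde F_x\|_t).\tag{12}$$

*Step 1: an initial interval.* Let $t_*=\max\{t:F_-(t)=0\}$. By symmetry, assume $t_*\le\tilde t_*$. Some $S_x$ equals one on $[0,t_*]$. Since $\tilde S_x\le1$, (10) gives $\int_0^tw\le\int_0^t\tilde w+C\delta$ on this interval. Some $\tilde S_{x'}$ also equals one there, which gives the reverse inequality. Hence $\|w-\tilde w\|_{t_*}\le C\delta$.

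*Step 2: propagation.* Let $t^*=\min\{t:F_-(t)=u_0+1/L\}\le\tau$. By (B3) and continuity, $F_+-F_-\ge1/L$ on $[t_*,t^*]$. Suppose that $\|w-\tilde w\|_t\le A\delta$ for some $t\in[t_*,t^*)$ and $A\ge1$. We show that, if $A\delta$ is small enough,

$$\|w-\tilde w\|_{t^+}\le CA\delta,\qquad t^+=\min\{t+1/(4L^2),\,t^*\}.\tag{13}$$

By (11), $\|F_x-\tilde F_x\|_t\le CA\delta$ for every $x$. Since $\Omega$ is connected, we can choose $x_1,x_2$ with
$$F_{x_1}(t)=F_+(t),\qquad F_{x_2}(t)=F_+(t)-1/(2L).$$
Both values are at least $1/(2L)$. By Lemma 2(i), $\tilde F_{x_i}(t)\ge1/(4L)$ for $i=1,2$. With $u_1=1/(8L)$, define
$$p_i=\frac1{u_1}\int_0^{u_1}F_{x_i}^{-1},\qquad q_i=\frac1{u_1}\int_{u_1}^{2u_1}F_{x_i}^{-1}-p_i.$$
Then $0\le p_i\le\tau$ and $u_1/L\le q_i\le\tau$, and the same bounds hold for $\tilde p_i,\tilde q_i$. Lemma 2(ii) gives $|p_i-\tilde p_i|+|q_i-\tilde q_i|\le CA\delta$.

Let $\ell(y)=p_1+q_1(y-p_2)/q_2$. By (1), $F_{x_2}=F_{x_1}\circ\ell$, so

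$$\int_{-\infty}^yF_{x_2}=\frac{q_2}{q_1}\int_{-\infty}^{\ell(y)}F_{x_1}.\tag{14}$$

The same identity holds for $\tilde\theta$, and $|\ell-\tilde\ell|\le CA\delta$ on $[0,\tau]$.

For $y\le t^+$, (B1) gives $F_{x_2}(y)\le F_{x_1}(t)-1/(4L)$. Consequently $\ell(y)<t$, and $S_{x_2}(t^+)\ge1/(4L)$. Comparing the two versions of (14) now yields $\|F_{x_2}-\tilde F_{x_2}\|_{t^+}\le CA\delta$. Inequality (12) at $x_2$ proves (13).

*Step 3: the L-functionals.* After at most $4L^2\tau+1$ applications of (13), inequality (11) gives $\|F_x-\tilde F_x\|_{t^*}\le C\delta$ for every $x$. By Lemma 2(i), $\tilde F_x(t^*)\ge u_0$. By Lemma 2(ii),
$$\|F_x^{-1}-\tilde F_x^{-1}\|_{u_0}\le C\delta.$$
On $(0,u_0]$, both quantile functions are monotone with values in $[0,\tau]$. Apply (9) with $\chi=J$ and with $\chi=J\cdot(F_x^{-1}+\tilde F_x^{-1})$. This gives $|m-\tilde m|+|\sigma^2-\tilde\sigma^2|\le C\delta$ on $\Omega$. Finally, (B1) implies
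$$\sigma^2(x)\ge\frac1{2L^2}\iint(u-u')^2J(u)J(u')\,du\,du'>0,$$
so $|\sigma-\tilde\sigma|\le C\delta$. □

### 4.3. Stability for errors on the whole line

For a distribution $D$ and a compact interval $I$, put
$$|D|_I=\sup\Big\{|\langle D,\phi\rangle|:\ \operatorname{supp}\phi\subset I,\ \int\phi=0,\ \|\phi'\|_\infty\le1\Big\}.$$
This quantity ignores additive constants. Call a family of distributions *bounded* if $|\cdot|_I$ is bounded on it for every $I$. Composition with increasing affine maps from a compact set preserves boundedness. So does a fixed smooth change of variable.

**Lemma 3.** *Let $D_j$ be distributions on $\mathbb R$. Suppose that the family $D_j(\cdot+u)-D_j$ is bounded as $j$ varies and $u$ ranges over a nondegenerate interval containing $0$. Then there are affine functions $A_j$ such that a subsequence of $D_j-A_j$ converges in the sense of distributions.*

*Proof.* By telescoping, the hypothesis extends to $u$ in any compact set. Let $\phi,\chi$ be test functions with integral one. Then
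$$\langle D_j',\phi*\chi-\phi\rangle=-\int\chi(u)\langle D_j(\cdot+u)-D_j,\phi'\rangle\,du$$
is bounded in $j$. Exchanging $\phi$ and $\chi$ and subtracting shows that $\langle D_j',\phi-\chi\rangle$ is bounded.

Fix $\chi$. Give $A_j$ the slope $\langle D_j',\chi\rangle$, and choose its intercept so that $\langle D_j-A_j,\chi\rangle=0$. Then $(D_j-A_j)'$ is bounded on each test function. So is $D_j-A_j$, because every test function is a multiple of $\chi$ plus the derivative of a test function. The Banach–Steinhaus theorem and a diagonal argument give a convergent subsequence. □

**Proof of Theorem 3.** Suppose that there are $\theta_j\in\mathcal M_2$ with $\Delta_j=\Delta(\theta,\theta_j)>0$ and $\delta_j=\delta(\theta,\theta_j)=o(\Delta_j)$. Since $\Delta_j$ is bounded, $\delta_j\to0$.

By the Arzelà–Ascoli theorem, a subsequence of $(m_j,\sigma_j,f_j,g_j)$ converges locally uniformly. By dominated convergence, the limit defines a model of $\mathcal M_2$ with the same $H$ as $\theta$. Theorem 1(a) and (4) then show that $\Delta_j\to0$ and $f_j\to f$. The error hazard rates $\lambda_j$ converge locally uniformly to $\lambda=f/(1-F_\epsilon)$. Note that

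$$\lambda>0,\qquad\lambda\in C^1(\mathbb R),\qquad\int_{-\infty}^0(1+z^2)\lambda(z)\,dz<\infty.\tag{15}$$

*Step 1: linearization.* Let $h(\cdot|x)$ and $h_j(\cdot|x)$ be the densities of $H(\cdot|x)$ and $H_j(\cdot|x)$. On each compact interval, they are Lipschitz and bounded away from zero and infinity, uniformly in $j$ and $x$. Moreover,
$$\log h_j-\log h=(h_j-h)\int_0^1\{h+u(h_j-h)\}^{-1}du.$$
Integration by parts gives $|\log h_j(\cdot|x)-\log h(\cdot|x)|_I\le C_I\delta_j$. Subtracting the same expression at $x=0$ removes $\log(g_j/g)$:

$$\big|\{\Lambda_j(\cdot|x)-\Lambda(\cdot|x)\}-\{\Lambda_j(\cdot|0)-\Lambda(\cdot|0)\}\big|_I\le C_I\delta_j.\tag{16}$$

Put $D_j=(\Lambda_{\epsilon,j}-\Lambda_\epsilon)/\Delta_j$, and write $\rho_{j,x}^{-1}\rho_x=\mathrm{id}+\Delta_j\xi_{j,x}$. The supremum over $x$ of the norm of the coefficients of $\xi_{j,x}$ lies between two positive constants. By the mean value theorem,
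$$\Delta_j^{-1}\{\Lambda_j(\rho_xz|x)-\Lambda(\rho_xz|x)\}=D_j(z)+\xi_{j,x}(z)\lambda(z)+o(1),$$
uniformly in $x$ and locally uniformly in $z$. Thus (16) gives

$$\sup_x|D_j\circ\rho_x-D_j-\xi_{j,x}\lambda|_I\to0\quad\text{for every }I.\tag{17}$$

In particular, the family $D_j\circ\rho_x-D_j$ is bounded.

*Step 2: extraction of a limit.* Recall that $\rho_0=\mathrm{id}$ and that $x\mapsto\rho_x$ is not constant. There are three cases.

(i) If $\sigma\equiv1$, the $\rho_x$ are translations whose lengths fill an interval. Apply Lemma 3. Subtracting an affine function from $D_j$ preserves (17). Put $U=\mathbb R$.

(ii) If all $\rho_x$ fix a point $z_0$, put $U=(-\infty,z_0)$. The $\rho_x$ are translations in the variable $\log(z_0-z)$, so Lemma 3 applies in this variable. Subtracting an affine function of it preserves (17) on $U$.

(iii) Otherwise, choose $y$ with $\sigma(y)\ne1$. Some $\rho_x$ moves the fixed point of $\rho_y$. The commutators $\rho_x\rho_y\rho_x^{-1}\rho_y^{-1}$, $x\in\Omega$, are therefore translations whose lengths fill a nondegenerate interval containing $0$. The identities
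$$D\circ(\rho\gamma)-D=(D\circ\rho-D)\circ\gamma+(D\circ\gamma-D),\qquad D\circ\rho^{-1}-D=-(D\circ\rho-D)\circ\rho^{-1}$$
show that Lemma 3 applies. Since $D_j\circ\rho_y-D_j$ is bounded and $\sigma(y)\ne1$, the slopes of the $A_j$ are bounded along the subsequence. After a further extraction, it suffices to subtract constants. Put $U=\mathbb R$.

In every case, we may now assume that $D_j\to D$ on $U$ and that (17) holds there. Convergence of distributions is uniform on compact families of test functions, so $\langle D_j\circ\rho_x,\phi\rangle$ converges uniformly in $x$.

By (15), the functions $1,\lambda,z\lambda$ are linearly independent on $U$. Apply (17) to two test functions with integral zero that are dual to $\lambda$ and $z\lambda$. This shows that $\xi_{j,x}$ converges to some $\xi_x$, uniformly in $x$. Hence

$$D\circ\rho_x-D=\xi_x\lambda+\text{constant on }U,\qquad\text{and }\xi_x\not\equiv0\text{ for some }x.\tag{18}$$

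*Step 3: a necessary condition for (18).* Put $\lambda_x=\lambda\circ\rho_x^{-1}$. By (18), for all $x,y$,
$$D\circ(\rho_y\rho_x^{-1})-D\in\operatorname{span}\{1,\lambda_x,z\lambda_x\}.$$
The set of maps $\rho_y$ has no isolated point. Let $\rho_y\to\rho_x$, normalize as in (7), and apply Lemma 1. Since a finite-dimensional space is closed,

$$\zeta_xD'=\ell_x\lambda_x+c_x\quad\text{on }U,\tag{19}$$

where $\zeta_x\not\equiv0$ and $\ell_x$ are affine and $c_x$ is constant. In case (ii), we may take $\zeta_x(z)=z-z_0$.

Eliminating $D'$ between (19) at $x$ and at $0$ gives
$$\zeta_0\ell_x\lambda_x-\zeta_x\ell_0\lambda=c_0\zeta_x-c_x\zeta_0.$$
The left side is integrable at $-\infty$ by (15), and the right side is affine. Both therefore vanish:

$$\zeta_0\ell_x\lambda_x=\zeta_x\ell_0\lambda\quad\text{on }U.\tag{20}$$

*Step 4: contradiction.* First suppose that $\ell_0\equiv0$. Then $\zeta_0D'=c_0$. By (18), near $-\infty$ the function $\xi_x\lambda$ is either affine or of the form $c+c'\log|(z-p)/(z-q)|$. Such a function is integrable at $-\infty$ only if it is zero. Hence every $\xi_x$ vanishes, contrary to (18).

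Next suppose that $\ell_0\not\equiv0$ and $U=\mathbb R$. By (20), $\lambda_x/\lambda$ is a rational function whose zeros and poles are all real. It is also positive and continuous on $\mathbb R$, so it is constant. The hazards are then proportional, contrary to the hypothesis.

Finally, suppose that $\ell_0\not\equiv0$ in case (ii). Shift the origin to $z_0$, and put $R=1/\lambda$. With $u=1/\sigma(x)$, which ranges over a nondegenerate interval, (20) becomes

$$\ell_0(z)R(uz)=\ell_x(z)R(z),\qquad z\le0.\tag{21}$$

In particular, $\ell_x(0)=\ell_0(0)$.

If $\ell_0(0)=0$, then $R(uz)/R(z)$ is constant in $z$, and letting $z\uparrow0$ shows that it equals one. Thus $R$ is constant on $U$.

If $\ell_0(0)\ne0$, differentiating (21) at zero shows that the slope of $\ell_x$ is an affine function of $u$. By (21), $u\mapsto R(uz)$ is then affine on our interval whenever $\ell_0(z)\ne0$. Hence $R$ is locally affine on $U$, and so affine.

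In both cases $\lambda=1/R$ fails to be integrable at $-\infty$, contrary to (15). □

### 4.4. Rates of convergence

**Lemma 4.** *Let $\phi\in\mathcal H(s,K)$ on $\Omega$. If every closed dyadic cube of side $h$ contains a point at which $|\phi|\le a$, then $\|\phi\|_\infty\le C(a+h^s)$, where $C$ depends only on $s,d,K$.*

*Proof.* Let $x^*$ maximize $|\phi|$, and let $x'$ be such a point in the same cube. For $1\le M\le1/h$, enclose this cube in a cube $Q'\subset\Omega$ of side $Mh$. A Taylor polynomial $P$ satisfies $|\phi-P|\le C(Mh)^s$ on $Q'$. By equivalence of norms on polynomials of bounded degree,
$$|P(x^*)-P(x')|\le C_0M^{-1}\sup_{Q'}|P|$$
for some $C_0\ge1$ depending only on $s,d$. Taking $M=2C_0$ gives $\|\phi\|_\infty\le a+Ch^s+\|\phi\|_\infty/2$. If $2C_0h>1$, the claim follows from $\|\phi\|_\infty\le K$. □

**Proof of Theorem 4.** In both classes, $\alpha(x)\ge c$. By (2) and (S), $H_\vartheta(t|\cdot)\in\mathcal H(s,C)$ for all $t$ and all $\vartheta\in\mathcal M$. Also, the density of the recorded covariates is bounded below.

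Let $W_0$ be the criterion (5) computed from the clean sample. In the rest of the proof, $X_i,T_i,N_Q$ refer to that sample. Condition on the covariates. For each $Q\in\mathcal Q_n$, choose points $t_j$ with
$$\sum_{X_i\in Q}H(t_j|X_i)=j,\qquad1\le j<N_Q.$$
By monotonicity, the supremum in (5) at $\vartheta=\theta$ exceeds its maximum over these points by at most one. There are at most $2n$ cubes, so Hoeffding's inequality gives
$$\mathbf P(W_0(\theta)>1)\le2n\cdot n\cdot2n^{-4}=4n^{-2}.$$

Put $h_n=(\log n/n)^{1/(2s+d)}$. By Chernoff's inequality, for large $n$ and with probability at least $1-n^{-2}$, every dyadic cube of side $h\ge h_n$ has $N_Q\ge cnh^d$. Work on the event where this holds and $W_0(\theta)\le1$.

For every $k$-corrupted sample and every $\vartheta$,
$$|W(\vartheta)-W_0(\vartheta)|\le2k+\sqrt{2k\log n}\le3k+\log n.$$
Therefore $W_0(\hat\theta)\le2+6k+2\log n$. For every $Q\in\mathcal Q_n$ and every $t$, it follows that

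$$\Big|\sum_{X_i\in Q}(H_{\hat\theta}-H)(t|X_i)\Big|\le2\sqrt{2N_Q\log n}+3+6k+2\log n.\tag{22}$$

Let $h$ be the smallest dyadic side length that is at least $\max\{h_n,(k/n)^{1/(s+d)}\}$. For cubes of side $h$, the right side of (22) is at most $CN_Qh^s$. By the intermediate value theorem, each such cube contains a point at which $|(H_{\hat\theta}-H)(t|\cdot)|\le Ch^s$.

Lemma 4, applied for each $t$, gives $\delta(\theta,\hat\theta)\le Ch^s\le Cr_{n,k}$. Theorem 2 or Theorem 3 completes the proof. □

**Proof of Theorem 5.** Let $X$ be uniform, let $T$ be standard exponential, and let $Z$ be a gamma variable with integer shape greater than $s+1$. With $X^{(1)}$ the first coordinate of $X$, consider
$$Y=\frac\tau4(1+X^{(1)})+\varsigma\{1+u(X)\}Z,\qquad u\in\mathcal H(s,\eta).$$
Choose $\varsigma$ so that $\mathbb P(2\varsigma Z\le\tau/2)>u_0$. When $u=0$, the function $F_+-F_-$ is positive on $[\tau/2,\tau]$. For a small fixed $\eta\le1/2$, it stays bounded away from zero there, uniformly in $u$. Hence all these models belong to $\mathcal M_1^s$ when $L$ is large.

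Under (3), the perturbation $u$ changes each of $m$ and $\sigma$ by a fixed positive multiple of $u$. The Kullback–Leibler divergence from the model $u=0$ is at most $C\int u^2$, and the total variation distance is at most $C\int|u|$. The same bounds hold for the observed laws, because $\mathbb P(Y\ge T)\ge G(\tau/4)$ in all these models.

First take $M\asymp h_n^{-d}$ disjoint smooth bumps of width $h_n$ and height $ch_n^s$. For small $c$, each divergence between sample laws is at most $Cc^2\log n\le(\log M)/10$. Fano's inequality (Tsybakov 2009, Theorem 2.5) shows that every estimator has error at least $c'h_n^s$, with probability bounded below, in one of these models or in the model $u=0$.

For $k\ge1$, take one bump of width $h=(k/n)^{1/(s+d)}$ and height $ch^s$. For small $c$, its observed law is within total variation distance $k/(4n)$ of that for $u=0$. Couple the two samples record by record. By Markov's inequality, they differ in at most $k$ records with probability at least $3/4$.

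On this event, replace the sample from the perturbed model by the other sample. The estimator then takes the same value in both models. In one of them, its error is at least $c'h^s$ with probability at least $3/8$. The two lower bounds together prove the theorem. □

## 5. Conclusion and discussion

Independent left truncation leaves a record of the response distribution in the joint law of covariates and entry times. Under (A1) and (A2), this record determines a location-scale model exactly when its hazards are not proportional. In the two classes studied here, it yields the usual nonparametric rate, however badly the responses are corrupted.

Both structural assumptions are essential. If $T$ may depend arbitrarily on $X$, the conditional truncation law can absorb $S(t|x)$ in (2). Without a restriction such as (1), $G$ can absorb a factor common to all conditional survival functions. The independence of $T$, which Aliouche *et al.* (2026) list as a limitation, is thus also the source of the protection obtained here.

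The rate results have a narrower scope than the identification theorem. For errors bounded below, they do not cover a constant lower endpoint or a common crossing point. For errors on the whole line, they concern the covariate effects (4), and we claim no rate for the baseline distribution. The stability constants may be large when covariate effects are weak or hazards are nearly proportional. We have not studied the computation of (5) or its finite-sample performance.
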